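# ORDERS OF PLAY AND ITERATED CONJUGATES OF SADDLE-FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Our terminology is that of Rockafellar [4]. A *saddle-element* $\{A,B,K\}$ consists of non-empty convex sets $A\subseteq R^m$ and $B\subseteq R^n$, and a real function $K(x,y)$ on $A\times B$, concave in $x$ and convex in $y$. We call it *bounded* if $K$ is bounded; the sets need not be. We write ri for relative interior, cl for closure and $(\cdot,\cdot)$ for inner product.

The lower and upper saddle-values, $\sup_x\inf_yK$ and $\inf_y\sup_xK$, describe the two games in which one player discloses a whole strategy before the other moves. Applied to $K(x,y)-(x,u)-(y,v)$, they give the two conjugates $\bar L$ and $\underline L$ of [4], up to sign. But a conjugate can also be computed one variable at a time, and a player's variables need not be kept together. One then meets expressions such as

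$$\sup_{x_1}\ \inf_{y_1}\ \sup_{x_2}\ \inf_{y_2}\ K(x,y).\tag{1.1}$$

These lie between the two saddle-values, so they all coincide under the hypotheses of the minimax theorem [4, Theorem 8]. We ask how much of that conclusion survives without the hypotheses. One might hope that some of the interchanges in (1.1) remain valid, or at least that (1.1) always equals one of the two saddle-values.

In fixed coordinates, nothing survives. *Every system of finite values which an arbitrary function can have in the $(m+n)!$ orders is also produced by a bounded, real-analytic saddle-element on the non-negative orthants* (Theorem 1). The greatest possible number of distinct values is therefore a poly-Bernoulli number. It is 14 for $m=n=2$, and 230 for $m=n=3$.

The main result treats arbitrary convex sets, and orders of play $\pi$ in which arbitrary linear functions of the strategies are disclosed. Say that an affine function $a\ge1$ on $A$ is *committed* once the disclosures confine $x$ to a slice of $A$ on which $a$ is bounded. Use the same language for $B$, and let $R(\pi)$ be the set of pairs $(a,b)$ such that $a$ is committed later than $b$. *A bounded assignment of numbers to countably many orders of play comes from a single bounded saddle-element on $A\times B$ if and only if it is a non-decreasing function of $R(\pi)$* (Theorems 2 and 3). The necessity is a minimax theorem for games of many moves, and the sufficiency shows that it cannot be improved for any $A$ and $B$. Countability can be dropped for polyhedral sets, but not in general.

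The abundance of values depends on the coordinates being specially placed. *For every closed proper saddle-function, bounded or not, and almost every choice of bases, each of the $(m+n)!$ iterated conjugates agrees at every point with one of $\underline L$ and $\bar L$* (Theorem 4). A final example shows that in special coordinates an iterated conjugate need not even be determined by the minimax equivalence class, as $\underline L$ and $\bar L$ are.

The closest earlier work is the theory of the two extreme orders in [4] and [5, §§ 33–37]. Values inside a duality gap were studied by Tsuchiya, Lourenço, Muramatsu and Okuno [7], who showed that limits of two-sided perturbations fill a finite gap for semidefinite programs of singularity degree one. Lemma 4 below also uses two-sided perturbations. We know of no earlier determination of the values of interleaved orders. Our examples elaborate Wald's game of naming the larger number [8], and the successive concave and convex envelopes in § 5 are familiar from repeated games [1]. Theorem 4 relies on the theorem of Ewald, Larman and Rogers [3], in a form going back to Zalgaller [9].

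## 2. Orders of play.

An *order of play* $\pi$ is a sequence of pairs of linear subspaces

$$(R^m,R^n)=(U_0,V_0),\ (U_1,V_1),\ \dots,\ (U_r,V_r)=(\{0\},\{0\}).$$

Each step $t=1,\dots,r$ is required to be either a *max-step*, with $U_t\subsetneq U_{t-1}$ and $V_t=V_{t-1}$, or a *min-step*, with $U_t=U_{t-1}$ and $V_t\subsetneq V_{t-1}$. After step $t$, the cosets $x+U_t$ and $y+V_t$ have been disclosed. The sets $A\cap(x+U)$, $x\in A$, are the *$U$-slices* of $A$.

For any $K:A\times B\to[-\infty,+\infty]$, put

$$(S_UK)(x,y)=\sup_{x'\in A\cap(x+U)}K(x',y),\qquad (I_VK)(x,y)=\inf_{y'\in B\cap(y+V)}K(x,y').$$

Let $K_r=K$, and let $K_{t-1}$ be $S_{U_{t-1}}K_t$ at a max-step and $I_{V_{t-1}}K_t$ at a min-step. Then $K_t$ depends only on $x+U_t$ and $y+V_t$. In particular $K_0$ is a constant, which we denote by $\operatorname{val}_\pi K$. Backward induction gives $I_{V_t}K\le K_t\le S_{U_t}K$. Since $K_t$ depends only on the cosets, it follows that

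$$S_{U_t}I_{V_t}K\le K_t\le I_{V_t}S_{U_t}K.\tag{2.1}$$

For $t=0$, this places $\operatorname{val}_\pi K$ between the two saddle-values.

Equivalently, $\operatorname{val}_\pi K$ is the value of the following game of perfect information. Start from any point of $A\times B$. At step $t$, the mover replaces his point by any point in the same $U_{t-1}$-slice or $V_{t-1}$-slice. The payoff is $K$ at the final position.

The value is unchanged if $K$ is extended to $R^m\times R^n$ by $-\infty$ for $x\notin A$, and by $+\infty$ for $x\in A$, $y\notin B$. Indeed, by backward induction, the new $K_t$ agrees with the old one on $A\times B$, is $-\infty$ when $x\notin A+U_t$ and $y\in B+V_t$, and is $+\infty$ when $x\in A+U_t$ and $y\notin B+V_t$. For a function on $R^m\times R^n$ we define the *iterated conjugate*

$$L_\pi(u,v)=-\operatorname{val}_\pi\{K(x,y)-(x,u)-(y,v)\}.$$

Thus $\underline L\le L_\pi\le\bar L$, and the two extremes come from the orders with $r=2$.

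**LEMMA 1.** *For a bounded saddle-element, each $K_t$ is bounded and concave-convex. Its values on $\operatorname{ri}A\times\operatorname{ri}B$ are unchanged if $A$ and $B$ are replaced by their relative interiors.*

**PROOF.** Partial maximization preserves concavity, and a supremum of convex functions is convex. So $S_U$, and likewise $I_V$, preserves the class of bounded concave-convex functions. If $x\in\operatorname{ri}A$, the relative interior of $A\cap(x+U)$ is $(\operatorname{ri}A)\cap(x+U)$. A finite concave function has the same supremum on a convex set as on its relative interior. The second assertion follows by backward induction. ∎

## 3. Prescribed values for the coordinate orders.

A *coordinate order* discloses $x_1,\dots,x_m,y_1,\dots,y_n$ one at a time, in some sequence. Here $m,n\ge1$. Let $\Gamma(\pi)$ be the set of pairs $(i,j)$ for which $x_i$ comes later than $y_j$.

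**THEOREM 1.** *For a real function $\alpha$ on the coordinate orders, the following are equivalent:*

(a) *some function $K:R^m\times R^n\to[-\infty,+\infty]$ has $\operatorname{val}_\pi K=\alpha(\pi)$ for all coordinate orders $\pi$;*

(b) *$\alpha(\pi)\le\alpha(\pi')$ whenever $\Gamma(\pi)\subseteq\Gamma(\pi')$;*

(c) *these values are produced by a bounded saddle-element on the non-negative orthants, real-analytic in a neighborhood of their product.*

**PROOF.** The extension in § 2 shows that (c) implies (a). Assume (a), and let $\Gamma(\pi)\subseteq\Gamma(\pi')$. One can pass from $\pi$ to $\pi'$ by interchanging adjacent variables, using only pairs which the two orders rank oppositely. Each interchange either involves two variables of one player or replaces $\sup_{x_i}\inf_{y_j}$ by $\inf_{y_j}\sup_{x_i}$. Neither lowers the value. This proves (b).

Assume (b). For $S\subseteq\{1,\dots,m\}\times\{1,\dots,n\}$, put

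$$\beta(S)=\max\{\alpha(\pi)\mid\Gamma(\pi)\subseteq S\}.$$

This is defined because some $\Gamma(\pi)$ is empty. It is non-decreasing in $S$, and $\beta(\Gamma(\pi))=\alpha(\pi)$. With $N=mn$, set

$$p_{ij}=\frac{(1+x_i)^{1/N}}{(1+x_i)^{1/N}+(1+y_j)^{1/N}},\qquad
K=\sum_S\beta(S)\prod_{(i,j)\in S}p_{ij}\prod_{(i,j)\notin S}(1-p_{ij}).\tag{3.1}$$

The function $K$ is analytic, and it is bounded because it is an average of values of $\beta$.

Put $s_i=N^{-1}\log(1+x_i)$, $d_i=\partial K/\partial s_i$ and $d_{ik}=\partial^2K/\partial s_i\partial s_k$. Since $\partial p_{ij}/\partial s_i=p_{ij}(1-p_{ij})$, the derivative $d_i$ is a sum of terms

$$[\beta(S\cup\{(i,j)\})-\beta(S)]\;p_{ij}(1-p_{ij})\prod_{(k,l)\ne(i,j)}q_{kl},$$

where each $q_{kl}$ is $p_{kl}$ or $1-p_{kl}$. All these terms are non-negative. In the logarithmic derivative of a non-zero term with respect to $s_k$, each of the $n$ pairs $(k,l)$ contributes $1-p_{kl}$, $-p_{kl}$ or $1-2p_{kl}$. Hence

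$$d_i\ge0,\qquad |d_{ik}|\le nd_i,\qquad \sum_k|d_{ik}|\le Nd_i.$$

On the other hand,

$$\frac{\partial^2K}{\partial x_i\partial x_k}=\frac{d_{ik}-N\delta_{ik}d_i}{N^2(1+x_i)(1+x_k)}.$$

The symmetric matrix of numerators is negative semi-definite by diagonal dominance. So $K$ is concave in $x$ and non-decreasing in each $x_i$. The same calculation shows that $K$ is convex in $y$ and non-increasing in each $y_j$.

By this monotonicity, each supremum or infimum in $\operatorname{val}_\pi K$ is a limit as the variable tends to $+\infty$, the last move being the innermost limit. In that iterated limit, $p_{ij}$ tends to 1 if $(i,j)\in\Gamma(\pi)$ and to 0 otherwise. Therefore $\operatorname{val}_\pi K=\beta(\Gamma(\pi))=\alpha(\pi)$. ∎

**COROLLARY.** *The greatest number of distinct values $L_\pi(0,0)$ which a closed proper saddle-function on $R^m\times R^n$ can have in the coordinate orders is*

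$$\sum_{j=0}^{\min(m,n)}(j!)^2\,S(m+1,j+1)\,S(n+1,j+1),\tag{3.2}$$

*where $S(\cdot,\cdot)$ denotes the Stirling numbers of the second kind.*

**PROOF.** The sets $\Gamma(\pi)$ correspond to the acyclic orientations of the complete bipartite graph with parts of sizes $m$ and $n$. Their number is (3.2), by [2]. The interchange argument shows that the value, finite or not, depends only on $\Gamma(\pi)$. To attain the bound, take $\alpha(\pi)=\sum_{(i,j)\in\Gamma(\pi)}2^{(i-1)n+j}$. The saddle-element (3.1) is continuous on a closed set, so its extension is closed and proper [4, Corollary 3 to Theorem 1]. ∎

## 4. Commitment times and a comparison theorem.

Let $A$ and $B$ now be arbitrary non-empty convex sets. Denote by $\mathcal A$ the set of affine functions which are $\ge1$ on $A$. Call $a\in\mathcal A$ *$U$-bounded* if it is bounded on every $U$-slice of $A$. The set $\mathcal B$ and the notions below are defined for $B$ in the same way.

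Given $U$, let $Z=\operatorname{cl}(A+U)$. Let $\Lambda\supseteq U$ be the lineality space of $Z$, and put $Z_0=Z\cap\Lambda^\perp$. The recession cone of $Z_0$ is closed and pointed, so some linear function is positive on all its non-zero vectors. Adding a constant, we obtain an affine function $g$ and a number $c$ with

$$g(z)\ge1,\qquad |z|\le c\,g(z)\qquad\text{for all }z\in Z_0.\tag{4.1}$$

Extend $g$ from $\Lambda^\perp$ so as to be constant along $\Lambda$. We call $g$ a *gauge for $U$*. It belongs to $\mathcal A$ and is constant on $U$-slices.

**LEMMA 2.** *For $a\in\mathcal A$, the following are equivalent: $a$ is $U$-bounded; $a$ is bounded on one $U$-slice which meets $\operatorname{ri}A$; $a$ is at most a constant multiple of $g$ on $A$.*

**PROOF.** Only the passage from the second condition to the third needs argument. The function $h(x)=\sup\{a(x')\mid x'\in A\cap(x+U)\}$ is concave and positive on $A+U$, and finite at a relative interior point. It is therefore finite throughout, and has an affine majorant. This majorant is non-negative on $Z$, hence constant along $\Lambda$. By (4.1), it is at most a multiple of $g$ on $Z$. ∎

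The *commitment time* $\tau_\pi(a)$ is the least $t$ for which $a$ is $U_t$-bounded. It is 0 when $a$ is bounded on $A$, and is otherwise a max-step. Similarly, $\tau_\pi(b)$ is 0 or a min-step. We put

$$R(\pi)=\{(a,b)\in\mathcal A\times\mathcal B\mid\tau_\pi(a)>\tau_\pi(b)\}.$$

For the rest of this section, suprema and infima range over $\operatorname{ri}A$ and $\operatorname{ri}B$, as Lemma 1 permits. We use the following classical fact [6]: a real concave-convex function, continuous in each variable, has equal saddle-values on a product of convex sets when one of the sets is compact.

**LEMMA 3.** *Let $H$ be bounded and concave-convex on $\operatorname{ri}A\times\operatorname{ri}B$. Let $a$ and $b$ be affine and non-negative on $A$ and $B$, respectively. Suppose that $H(x,\cdot)$ and $b$ are constant on $V$-slices, and that either $V=R^n$ or $b$ majorizes a positive multiple of a gauge for $V$. Then*

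$$\sup_x\inf_y\,(H-a+b)=\inf_y\sup_x\,(H-a+b).$$

**PROOF.** If $V=R^n$, nothing depends on $y$. Otherwise form $Z$, $\Lambda$ and $Z_0$ from $B$ and $V$. The functions $H(x,\cdot)$ and $b$ extend, constantly along $V$, to $\operatorname{ri}B+V=\operatorname{ri}Z$. They are constant along $\Lambda$, the first being convex and bounded, the second affine and non-negative. We may thus let $y$ range over $\operatorname{ri}Z_0$.

Fix $y_0\in\operatorname{ri}Z_0$, and let $\kappa=\sup|H|$. For each $x$, the infimum of $H(x,\cdot)+b$ is unchanged on restriction to

$$\Omega=\{y\in\operatorname{ri}Z_0\mid b(y)\le b(y_0)+2\kappa\}.$$

This set is bounded by (4.1). For $0<\theta<1$, the set $B_\theta=(1-\theta)\operatorname{cl}\Omega+\theta y_0$ is a compact convex subset of $\operatorname{ri}Z_0$. Convexity gives, for every $x$,

$$\min_{B_\theta}\,(H(x,\cdot)+b)\le\inf_\Omega\,(H(x,\cdot)+b)+\theta\,(2\kappa+b(y_0)).$$

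Apply the classical fact on $\operatorname{ri}A\times B_\theta$. It shows that the upper saddle-value in the lemma exceeds the lower by at most $\theta(2\kappa+b(y_0))$. Now let $\theta\downarrow0$. ∎

For each step $t$ of $\pi$, fix a gauge $g_t$: for $U_t$ at a max-step, and for $V_t$ at a min-step. Given positive numbers $\varepsilon_1,\dots,\varepsilon_r$, let $a_t$ be the sum of $\varepsilon_sg_s$ over the max-steps $s\le t$. Let $b_t$ be the corresponding sum over the min-steps. Put

$$W(a,b)=\sup_x\inf_y\,\{K(x,y)-a(x)+b(y)\}.$$

The point of the next formula is that $W$ does not involve $\pi$.

**LEMMA 4.** *For every bounded saddle-element,*

$$\operatorname{val}_\pi K=\lim_{\varepsilon_1\downarrow0}\ \cdots\ \lim_{\varepsilon_r\downarrow0}W(a_r,b_r).\tag{4.2}$$

**PROOF.** If $V_t\ne R^n$, the last min-step $s\le t$ has $V_s=V_t$, and $b_t\ge\varepsilon_sg_s$. So Lemma 3 applies to $K_t-a+b_t$, for every $t$ and every non-negative affine $a$. Let $w_t$ be the saddle-value of $K_t-a_t+b_t$. Then $w_0=\operatorname{val}_\pi K$ and $w_r=W(a_r,b_r)$.

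At a max-step we have $b_t=b_{t-1}$, and

$$\begin{aligned}
\lim_{\varepsilon_t\downarrow0}w_t&=\sup_x\inf_y\,(K_t-a_{t-1}+b_t)\\
&=\inf_y\sup_x\,(K_t-a_{t-1}+b_t)\\
&=\inf_y\sup_x\,(K_{t-1}-a_{t-1}+b_{t-1})=w_{t-1}.
\end{aligned}$$

The first equality interchanges two suprema. The second is Lemma 3. The third holds because $a_{t-1}$ is constant on $U_{t-1}$-slices. At a min-step the players exchange roles. ∎

**THEOREM 2.** *If $R(\pi)\subseteq R(\pi')$, then $\operatorname{val}_\pi K\le\operatorname{val}_{\pi'}K$ for every bounded saddle-element $\{A,B,K\}$.*

**PROOF.** Primes mark the objects belonging to $\pi'$. We first merge the steps of the two orders into one list, keeping the sequence within each order, so that

(i) each max-step $t'$ of $\pi'$ follows step $\tau_\pi(g'_{t'})$ of $\pi$;

(ii) each min-step $t$ of $\pi$ follows step $\tau_{\pi'}(g_t)$ of $\pi'$.

Step 0 counts as already listed. If one order is exhausted, the remaining steps of the other can be appended. Otherwise let $t$ and $t'$ be the next steps, and suppose neither can be appended. Then $t$ is a min-step and $t'$ is a max-step, and the functions $a=g'_{t'}$ and $b=g_t$ satisfy $\tau_\pi(a)\ge t$ and $\tau_{\pi'}(b)\ge t'$. Since $\tau_\pi(a)$ is a max-step, it differs from $t$. Thus

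$$\tau_\pi(a)>t\ge\tau_\pi(b),\qquad \tau_{\pi'}(a)\le t'\le\tau_{\pi'}(b).$$

This puts $(a,b)$ in $R(\pi)\setminus R(\pi')$, which is impossible. Hence the list exists.

Fix $\delta>0$, and choose the numbers $\varepsilon_t$ and $\varepsilon'_{t'}$ in the sequence of the list. By (4.2), taking each sufficiently small in terms of its predecessors ensures that

$$\operatorname{val}_\pi K\le W(a_r,b_r)+\delta,\qquad W(a'_{r'},b'_{r'})\le\operatorname{val}_{\pi'}K+\delta.$$

At a max-step $t'$ of $\pi'$, put $s=\tau_\pi(g'_{t'})$. By (i) and Lemma 2, we can also require that $r'\varepsilon'_{t'}g'_{t'}$ be at most $\varepsilon_sg_s$ on $A$ if $s>0$, and at most $\delta$ if $s=0$. Summing gives $a'_{r'}\le a_r+\delta$. In the same way, (ii) lets us arrange that $b_r\le b'_{r'}+\delta$. Consequently $W(a_r,b_r)\le W(a'_{r'},b'_{r'})+2\delta$, and so $\operatorname{val}_\pi K\le\operatorname{val}_{\pi'}K+4\delta$. ∎

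## 5. Saddle-elements with prescribed values.

We now show that, for countably many orders, Theorem 2 is the only restriction on a bounded system of values.

**THEOREM 3.** *Let $A$ and $B$ be non-empty convex sets. Let $\pi_1,\pi_2,\dots$ be a finite or infinite sequence of orders of play, and let $\alpha_1,\alpha_2,\dots$ be a bounded sequence of real numbers. There is a bounded saddle-element $\{A,B,K\}$ with $\operatorname{val}_{\pi_k}K=\alpha_k$ for all $k$ if and only if*

$$R(\pi_k)\subseteq R(\pi_l)\quad\text{implies}\quad\alpha_k\le\alpha_l.\tag{5.1}$$

*When $A$ and $B$ are closed, the saddle-element can be taken closed.*

**PROOF.** Necessity is Theorem 2. For sufficiency we may suppose $0\le\alpha_k\le1$. We first construct payoffs with the right values, and then make them concave-convex. Write $\tau_k$ and $g^k_s$ for the commitment times and gauges of $\pi_k$.

Let $T=\{(k,l)\mid\alpha_k<\alpha_l\}$. For $(k,l)\in T$, use (5.1) to choose

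$$(a_{kl},b_{kl})\in R(\pi_l)\setminus R(\pi_k).$$

A pair with a bounded member belongs either to every $R(\pi)$ or to none. So both functions are unbounded, and their commitment times are steps of different players. Thus

$$0<\tau_l(b_{kl})<\tau_l(a_{kl}),\qquad 0<\tau_k(a_{kl})<\tau_k(b_{kl}).\tag{5.2}$$

Put $\rho_{kl}(x,y)=M_{kl}\,a_{kl}(x)/b_{kl}(y)$. By Lemma 2, we can choose $M_{kl}>0$ large enough when $k>l$, and small enough when $k<l$, so that on $A\times B$

$$\begin{aligned}
\rho_{kl}(x,y)&\ge k/g^l_s(y)&&\text{if }k>l,\text{ where }s=\tau_l(b_{kl}),\\
\rho_{kl}(x,y)&\le g^k_s(x)/l&&\text{if }k<l,\text{ where }s=\tau_k(a_{kl}).
\end{aligned}\tag{5.3}$$

For $c>0$, define

$$\Phi^c(x,y)=\sup\{\alpha_l\mid\rho_{kl}(x,y)\ge c\text{ for every }k\text{ with }(k,l)\in T\},$$

an empty supremum being 0. We claim that

$$\operatorname{val}_{\pi_l}\Phi^c=\alpha_l\qquad\text{for all }l\text{ and all }c>0.\tag{5.4}$$

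Play the game of § 2 in the order $\pi_l$, starting in $\operatorname{ri}A\times\operatorname{ri}B$. The maximizer will always move from his point $x$ to a point $(x+z)/2$, with $z$ in the available slice. Such a move stays in $\operatorname{ri}A$ and retains at least half the value of every member of $\mathcal A$.

At a max-step $t$, consider the indices $k$ with $(k,l)\in T$ and $\tau_l(a_{kl})=t$. The gauges $g^l_s(y)$ of the earlier min-steps already have their final values. By (5.2) and Lemma 2, the maximizer therefore knows an upper bound for the final value of each of these $b_{kl}(y)$. By (5.3), the final inequality $\rho_{kl}\ge c$ is automatic for all but finitely many of these $k$.

Each of the finitely many remaining functions $a_{kl}$ is unbounded on the available slice, by Lemma 2. They are all positive, so averaging one point for each gives a point $z$ where they are simultaneously as large as desired. The maximizer chooses $z$ with allowance for a loss by the factor $2^{-r}$, where $r$ is the length of $\pi_l$. If no index remains, he takes $z=x$. This strategy secures $\rho_{kl}\ge c$ at the final position for every $k$ with $(k,l)\in T$. Hence $\operatorname{val}_{\pi_l}\Phi^c\ge\alpha_l$.

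In the order $\pi_k$, the minimizer uses the symmetric strategy and the second line of (5.3). He secures $\rho_{kl}<c$ for every $l$ with $\alpha_l>\alpha_k$, and therefore $\Phi^c\le\alpha_k$. This proves (5.4).

Let $H(\cdot,y)$ be the least concave majorant of $\Phi^1(\cdot,y)$ on $A$, and let $K(x,\cdot)$ be the greatest convex minorant of $H(x,\cdot)$ on $B$. By Carathéodory's theorem [5, Corollary 17.1.5],

$$H(x,y)=\sup\sum_{i=0}^m\lambda_i\Phi^1(x^i,y),\qquad K(x,y)=\inf\sum_{j=0}^n\mu_jH(x,y^j),$$

taken over the convex combinations $x=\sum\lambda_ix^i$ in $A$ and $y=\sum\mu_jy^j$ in $B$. The second formula expresses $K(\cdot,y)$ as an infimum of concave functions. Thus $\{A,B,K\}$ is a saddle-element, with $0\le K\le1$.

Let $0<\eta<1$. If $\lambda_i\ge\eta$, then $a(x)\ge\eta a(x^i)$ for every $a\in\mathcal A$, so $\Phi^1(x^i,y)\le\Phi^\eta(x,y)$. Similarly, $\mu_j\ge\eta$ implies $\Phi^1(x,y^j)\ge\Phi^{1/\eta}(x,y)$. The remaining weights total at most $(m+1)\eta$ and $(n+1)\eta$, respectively. Using $\Phi^1\le H$ and $K\le H$, we get

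$$\Phi^{1/\eta}-(n+1)\eta\ \le\ K\ \le\ \Phi^\eta+(m+1)\eta.$$

Apply (5.4) and let $\eta\downarrow0$. This gives $\operatorname{val}_{\pi_l}K=\alpha_l$.

Finally, the restriction of $K$ to $\operatorname{ri}A\times\operatorname{ri}B$ extends to a closed saddle-element [4, Theorem 3]. The limit formulas [4, (3.13)] show that this extension is bounded and has domain $\operatorname{cl}A\times\operatorname{cl}B$. By Lemma 1, it has the same value in every order. ∎

**COROLLARY.** *Let $A$ and $B$ be polyhedral. A real function $\alpha$ on the set of all orders of play has the form $\operatorname{val}_\pi K$, for a bounded saddle-element $\{A,B,K\}$, if and only if $R(\pi)\subseteq R(\pi')$ implies $\alpha(\pi)\le\alpha(\pi')$.*

**PROOF.** The affine functions non-negative on $A$ form a polyhedral cone. Those bounded on all $U$-slices form a face of it, and likewise for $B$. The set $R(\pi)$ is determined by the pairs of faces which occur along $\pi$, so it has only finitely many possibilities. Apply Theorem 3 to one order for each possibility, and Theorem 2 to the others. ∎

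**REMARK.** Countability cannot be dropped in general. Let $A=\{x\in R^3\mid x_3\ge(x_1^2+x_2^2)^{1/2}\}$ and $B=[0,\infty)$. For $0\le\theta<2\pi$, put

$$a_\theta(x)=1+x_3-x_1\cos\theta-x_2\sin\theta.$$

Let $\pi_\theta$ disclose $a_\theta(x)$, then $y$, then the rest of $x$. The function $a_\theta$ is committed before $1+y$ in $\pi_\theta$, and after it in every other order of this family. So the sets $R(\pi_\theta)$ are pairwise incomparable, and arbitrary values in $[0,1]$ can be prescribed on any countable subfamily. They cannot always be prescribed on the whole family. A saddle-element is determined on $\operatorname{ri}A\times\operatorname{ri}B$ by countably many of its values, so by Lemma 1 only continuum many assignments occur.

## 6. Conjugates in generic coordinates.

In this section $K$ is a closed proper saddle-function on $R^m\times R^n$ in the sense of [4], with infinite values allowed. The operators $S_U$ and $I_V$ act on the whole space. Put

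$$F(x,v)=\sup_y\{(y,v)-K(x,y)\},\qquad G(u,y)=\sup_x\{K(x,y)-(x,u)\}.$$

The function $F$ is proper and jointly convex. The non-empty convex sets $C$ and $D$ of [4, Corollary to Theorem 4], whose product is the domain of the conjugates, are

$$C=\{u\mid G(u,y)<+\infty\text{ for some }y\},\qquad D=\{v\mid F(x,v)<+\infty\text{ for some }x\}.$$

Closing $K$ in its second variable leaves $G$ unchanged, because $K$ is closed [4, Corollary 2 to Theorem 1]. Hence

$$G(u,y)=\sup_{x,v}\{(y,v)-(x,u)-F(x,v)\}.\tag{6.1}$$

We need two standard facts about an affine set $M$. If $M$ misses a non-empty relatively open convex set, some affine function vanishes on $M$ and is positive on that set [5, Theorem 11.2]. If $M$ meets $\operatorname{ri}(\operatorname{dom}F)$, every affine minorant of $F$ on $M$ extends to an affine minorant on the whole space. The latter is a case of Fenchel's duality theorem [5, Theorem 31.1].

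**LEMMA 5.** *Suppose $V^\perp$ meets $\operatorname{ri}D$, and $U^\perp$ contains no non-zero recession vector of $\operatorname{cl}C$. Then, for all $x_0$ and $y_0$,*

$$(S_UI_VK)(x_0,y_0)=(I_VS_UK)(x_0,y_0)=\inf\{(x_0,u)+G(u,y)\mid u\in U^\perp,\ y\in y_0+V\}.\tag{6.2}$$

**PROOF.** By the definitions, each expression is at most the next. Let $M=(x_0+U)\times V^\perp$. We first show that $M$ meets $\operatorname{ri}(\operatorname{dom}F)$. Otherwise there are $u\in U^\perp$ and $w\in V$ with

$$(x-x_0,u)-(w,v)>0\quad\text{on }\operatorname{ri}(\operatorname{dom}F).$$

The weak inequality then holds on $\operatorname{dom}F$. Choose $u_1,y_1$ with $G(u_1,y_1)<+\infty$. By (6.1),

$$G(u_1+\lambda u,\,y_1+\lambda w)\le G(u_1,y_1)-\lambda(x_0,u)<+\infty\qquad\text{for }\lambda\ge0.$$

So $u$ is a recession vector of $\operatorname{cl}C$, and $u=0$. But then $(w,v)<0$ on the projection of $\operatorname{ri}(\operatorname{dom}F)$, which is $\operatorname{ri}D$. This contradicts the hypothesis on $V$.

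Now let $\gamma$ be a real number at least as large as the first expression in (6.2). On $M$ we have

$$(y_0,v)-F(x,v)\le(I_VK)(x,y_0)\le\gamma.$$

Extending the affine minorant $(y_0,v)-\gamma$, we obtain $u\in U^\perp$ and $w\in V$ such that

$$F(x,v)\ge(y_0+w,v)-\gamma-(x-x_0,u)\qquad\text{for all }x,v.$$

By (6.1), $(x_0,u)+G(u,y_0+w)\le\gamma$. Thus the last expression in (6.2) is at most $\gamma$. ∎

The theorem of Ewald, Larman and Rogers [3] implies that the vectors parallel to segments in the boundary of a compact convex body in $R^m$ form a Lebesgue null set. The same is true for any closed convex set. If it has interior points, intersect it with an increasing sequence of balls. If it has none, the vectors lie in a hyperplane. We include the short deduction of the following known consequence (compare [9]).

**LEMMA 6.** *Let $Z\subseteq R^m$ be non-empty, closed and convex. Almost every basis $e_1,\dots,e_m$ has this property: if $E$ is spanned by some of the $e_i$, a translate of $E$ lying in a supporting hyperplane of $Z$ meets $Z$ in at most one point.*

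**PROOF.** Suppose the property fails. After permuting the basis, there are an index $i$, points $z,z'\in Z$, and a unit vector $x$ orthogonal to $e_1,\dots,e_i$, such that

$$(x,z)=\min_Z\,(x,\cdot),\qquad z'-z=\lambda_1e_1+\dots+\lambda_ie_i,\qquad\lambda_i\ne0.$$

The bases admitting such data form a projection of a $\sigma$-compact set, and hence a measurable set. The segment from $z$ to $z+\lambda_ie_i$ lies in the boundary of $\operatorname{cl}(Z+\operatorname{span}\{e_1,\dots,e_{i-1}\})$. For fixed $e_1,\dots,e_{i-1}$, this confines $e_i$ to a null set. Fubini's theorem completes the proof. ∎

**THEOREM 4.** *Let $K$ be a closed proper saddle-function on $R^m\times R^n$. Almost every pair of bases $e_1,\dots,e_m$ and $f_1,\dots,f_n$ has the following property. For each order $\pi$ in which the numbers $(x,e_i)$ and $(y,f_j)$ are disclosed one at a time,*

$$L_\pi(u,v)\in\{\underline L(u,v),\ \bar L(u,v)\}\qquad\text{for all }u\in R^m,\ v\in R^n.$$

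**PROOF.** Choose the first basis to satisfy Lemma 6 for both $\operatorname{cl}C$ and its recession cone. Choose the second in the same way for $\operatorname{cl}D$. Subtracting a linear function from $K$ translates $C$ and $D$, which does not affect these properties. It therefore suffices to treat $u=0$, $v=0$.

Let $t$ be the first index at which $U_t^\perp$ meets $\operatorname{ri}C$ or $V_t^\perp$ meets $\operatorname{ri}D$. There is one, since both hold for $t=r$. Exchanging the players if necessary, we suppose that $V_t^\perp$ meets $\operatorname{ri}D$.

We claim that $U_t^\perp$ meets $\operatorname{cl}C$ in at most one point, and meets the recession cone of $\operatorname{cl}C$ only in 0. This is clear for $t=0$, when $U_t^\perp=\{0\}$. If $t>0$, then $t$ is a min-step, and $U_t^\perp=U_{t-1}^\perp$ misses $\operatorname{ri}C$. Some non-zero linear function then vanishes on $U_t^\perp$ and is non-negative on $\operatorname{cl}C$. It is also non-negative on the recession cone. Both parts of the claim now follow from Lemma 6.

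By (2.1) and Lemma 5, $K_t$ is given by (6.2) with $U=U_t$ and $V=V_t$. Only points of $C\cap U_t^\perp$ contribute to the infimum there.

If $C\cap U_t^\perp\subseteq\{0\}$, then $K_t$ is everywhere at least $\inf_yG(0,y)$, which is the upper saddle-value. So $\operatorname{val}_\pi K$ equals the upper saddle-value.

Otherwise $C\cap U_t^\perp=\{u_0\}$ with $u_0\ne0$, and

$$K_t(x+z,y)=K_t(x,y)+(z,u_0)\qquad\text{for all }x,y,z.$$

The operators $S_U$ and $I_V$ preserve this identity. The constant $K_0$ therefore satisfies it, and must be $+\infty$ or $-\infty$. Since it lies between the two saddle-values, it equals one of them. ∎

**EXAMPLE.** The conjugates $\underline L$ and $\bar L$ depend only on the minimax equivalence class [4, Theorem 4]. For bounded saddle-elements, Lemma 1 gives the same invariance for every $\operatorname{val}_\pi K$. Without boundedness it fails already for three moves, even when both saddle-values are finite.

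For $0\le\lambda\le1$, let $k_\lambda(s,t)=s^t$ on $[0,1]^2$, with $k_\lambda(0,0)=\lambda$. These are the equivalent closed saddle-elements exhibited in [4, § 1]. On $A=B=[0,1]\times R$, put

$$K^\lambda(x,y)=k_\lambda(x_1,y_1)-x_1y_2+x_2y_1.$$

These saddle-elements are again closed and equivalent, since they differ only at corner points. The infimum over $y$ is $-\infty$ unless $x_1=0$, when it is $\min(0,x_2)$. The supremum over $x$ is $+\infty$ unless $y_1=0$, when it is $\max(1,1-y_2)$. So the saddle-values are 0 and 1 for every $\lambda$.

Now disclose $x_1$, then $y$, then $x_2$. The last move forces the minimizer to take $y_1=0$, and the choice of $y_2$ forces the maximizer to take $x_1=0$. Hence

$$\sup_{x_1}\ \inf_y\ \sup_{x_2}\ K^\lambda(x,y)=\lambda.$$

Within one equivalence class, this single order of play takes every value between the lower and the upper saddle-value.

## REFERENCES

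1. R. J. Aumann and M. B. Maschler, *Repeated games with incomplete information*, MIT Press, Cambridge, Mass., 1995.
2. P. J. Cameron, C. A. Glass and R. U. Schumacher, *Acyclic orientations and poly-Bernoulli numbers*, arXiv:1412.3685.
3. G. Ewald, D. G. Larman and C. A. Rogers, *The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space*, Mathematika 17 (1970), 1–20.
4. R. T. Rockafellar, *Minimax theorems and conjugate saddle-functions*, Math. Scand. 14 (1964), 151–173.
5. R. T. Rockafellar, *Convex analysis*, Princeton University Press, Princeton, 1970.
6. M. Sion, *On general minimax theorems*, Pacific J. Math. 8 (1958), 171–176.
7. T. Tsuchiya, B. F. Lourenço, M. Muramatsu and T. Okuno, *Closing duality gaps of SDPs through perturbation*, arXiv:2304.04433.
8. A. Wald, *Generalization of a theorem by v. Neumann concerning zero sum two person games*, Ann. of Math. 46 (1945), 281–286.
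9. V. A. Zalgaller, *On k-directions which are singular for a convex body F in $R^n$*, Zap. Nauchn. Sem. LOMI 27 (1972), 67–72.
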